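\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\var}{\operatorname{Var}}

\title[Certifying quantile oriented sensitivity indices]{What a Monte Carlo sample can certify about quantile oriented sensitivity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study confidence intervals for quantile oriented sensitivity indices that are valid for every model with values in $[0,1]$. The inputs are independent with known laws, and the data are $n$ i.i.d.\ runs with outputs recorded on $H$ bits. For an arbitrary class of models bounded away from the constants, we compute the exact limit of the minimax expected length. We also prove that if length $w$ is achievable, then duality bounds for the Conditional Tail Expectation with gap $O(w)$ can be learned from $O(n^2H\log(2/w))$ runs, and that the exponent $2$ is optimal. The limit formula and the learning bound extend to Lipschitz contrasts, hence to Sobol indices. On Lipschitz models with bounded conditional density, a first order quantile index has valid intervals of length $O(n^{-1/2})$ if and only if there are at most seven inputs.
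\end{abstract}

\maketitle

\section{Introduction}
The inputs of a numerical model are often known only through a probability distribution, and sensitivity analysis asks which of them account for the uncertainty of the output. Write the output as $Y=f(U,V)$, where $U$ is the input or group of inputs under study and $V$ collects the others. The Sobol index $1-\E\var(Y|U)/\var(Y)$ is the fraction of the quadratic prediction error that is removed by knowing $U$. Fort, Klein and Rachdi \cite{FKR} replaced the square by a general contrast. The choice $\psi(z)=z(\alpha-\one_{z\le0})$ gives the index of \emph{quantile oriented sensitivity analysis} at level $\alpha$:
\begin{equation}\label{eq:S}
S(f)=1-\frac{L(f)}{L_0(f)},\quad L(f)=\min_g\E\psi(Y-g(U)),\quad L_0(f)=\min_\theta\E\psi(Y-\theta).
\end{equation}

Maume-Deschamps and Niang \cite{MN} expressed this index through the Conditional Tail Expectation (CTE). Let $q_f(U)$ be the conditional $\alpha$-quantile of $Y$. For continuous conditional laws, their formula is
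\begin{equation}\label{eq:MN}
L(f)=(1-\alpha)\big(\E(Y\,|\,A_f)-\E Y\big),\qquad A_f=\{(u,v):f(u,v)>q_f(u)\}.
\end{equation}
They deduced an estimator based on ordinary Monte Carlo samples; other estimators are given in \cite{BFIL,EM}. Only a regression on $U$ is needed, so the number of remaining inputs seems irrelevant. Confidence intervals are also proposed in \cite{MN} under the sole condition $\E Y^2<\infty$, but the underlying proof does not account for the error made in estimating $q_f$. The aim is nevertheless the natural one for a black box: an error bar that does not rest on unverifiable properties of $f$. This paper determines when such an error bar can be short.

We consider models with values in $[0,1]$, independent inputs with known laws, and $n$ i.i.d.\ runs whose outputs are recorded on $H$ bits. An interval is \emph{valid} if it has the prescribed coverage for every model. We measure its worst expected length on a class $\F$, which is arbitrary except that $L_0$ must be bounded away from zero on it. One way of building valid intervals is to learn upper and lower duality bounds for the CTE, which we call a \emph{certificate}, and to evaluate them on fresh runs. Our first result is a converse. If any valid interval has length $w$ on $\F$, then a certificate with gap $O(w)$ can be learned from $O(n^2H\log(2/w))$ runs (Theorem \ref{th:complete}). Our second result is an exact formula for the limit of the optimal length as $n,H\to\infty$, in terms of the weak limits of $\F$ (Theorem \ref{th:limit}).

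It follows that certifying the index of one input is a problem about all the inputs. The optimal length tends to zero at every level $\alpha$ if and only if $\F$ is totally bounded in $L^1$. At a single level, under a two-sided density condition at the quantile, it tends to zero if and only if the functions $q_f$ and the tail events $A_f$ of \eqref{eq:MN} form totally bounded families. Both theorems extend to Lipschitz contrasts with a compact parameter set (Theorem \ref{th:general}).

Finally we treat first order indices of $s$-H\"older models with $k$ inputs, for $s\le1$ (with $k\ge4$ if $s\le1/2$). Up to constants and an additive term $n^{-1/2}$, the optimal length is $n^{-2s/k}$ in general, and $n^{-4s/(k+s)}$ if the conditional density is bounded (Theorem \ref{th:holder}). This case shows that the factor $n^2$ above is necessary.

The closest earlier work is that of Aufiero and Janson \cite{AJ}, who adapt the floodgate method \cite{ZJ} to total Sobol indices. Their intervals are asymptotically valid for any surrogate of $f$, and their length is at most the relative mean squared error of the surrogate plus $O_P(n^{-1/2})$. Proposition \ref{pr:procedure} is a quantile analogue of that construction. We know of no earlier converse for arbitrary classes. Lower bounds on distribution-free inference for regression functions are due to Barber \cite{Barber} and to Lee and Barber \cite{LB}, who found a threshold at effective support size $n^2$. Like them, we use random functions that imitate noise, and birthday collisions. The role of topological closures in such lower bounds goes back to \cite{BS,Donoho}.

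Section \ref{sec:def} sets the notation. Section \ref{sec:cte} relates valid intervals to the dual form of the CTE. The results for arbitrary classes are proved in Section \ref{sec:length}, and those for H\"older models in Section \ref{sec:holder}.

\section{Main definitions}\label{sec:def}
Fix $\alpha\in\,]0,1[$ and $\delta\in\,]0,1/2]$. The inputs are independent with known continuous laws. After a change of variables, $X=(U,V)$ is thus uniform on $[0,1[^k$. Both groups $U$ and $V$ are nonempty, and $u_1,v_1$ denote their first coordinates. A \emph{model} is a Borel function $f:[0,1[^k\to[0,1]$, and $Y=f(X)$. The index \eqref{eq:S} is defined when $f$ is not a.e.\ constant. Lebesgue measure is written $|\cdot|$.

For $y,\theta\in[0,1]$ we have
\begin{equation}\label{eq:layer}
\psi(y-\theta)=\int_0^1\psi(\one_{y>t}-\one_{\theta>t})\,dt .
\end{equation}
Let $Z$ take values in $[0,1]$. The expectation of the integrand at $y=Z$ is minimized, for all $t$ at once, when $\theta$ is the $\alpha$-quantile of $Z$. Hence
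\begin{equation}\label{eq:min}
\min_\theta\E\psi(Z-\theta)=\int_0^1\phi(\PP(Z>t))\,dt,\qquad \phi(z)=\min\big(\alpha z,(1-\alpha)(1-z)\big).
\end{equation}
This \emph{minimal contrast} is at most $1/4$, is concave in the law of $Z$, and is $1$-Lipschitz for the $L^1$ distance between survival functions. In particular, $L$ and $L_0$ are $1$-Lipschitz on $L^1$.

The data are $(X^j,[Y_j])$, $j=1,\dots,n$, where the $X^j=(U^j,V^j)$ are i.i.d.\ uniform, $Y_j=f(X^j)$, and
\[
[y]=[y]_H=2^{-H}\min(\lfloor2^Hy\rfloor,2^H-1).
\]
The integer $H\ge1$ is finite unless stated otherwise, and $H=\infty$ means $[y]=y$. Let $I\subset[0,1]$ be a closed, possibly empty, interval computed from the data and from auxiliary randomness. We call it \emph{valid} if
\[
\PP_f(S(f)\in I)\ge1-\delta\quad\text{for every nonconstant model }f.
\]
A \emph{class} is a nonempty set $\F$ of models with $\kappa(\F)=\inf_\F L_0>0$. This condition does not depend on $\alpha$. We put
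\[
W_{n,H}(\F)=\inf_{I\text{ valid}}\ \sup_{f\in\F}\E_f|I|,\qquad W_\infty(\F)=\lim_{n,H\to\infty}W_{n,H}(\F).
\]
The limit, taken over finite $H$, exists because $W_{n,H}$ is nonincreasing in both indices.

We shall also need \emph{noisy models}, in which $Y\in[0,1]$ is random given $X$. We identify a noisy model with the function $p(x,t)=\PP(Y>t\,|\,X=x)$ on $[0,1[^k\times[0,1]$, and a model $f$ with $p_f(x,t)=\one_{f(x)>t}$. Note that $\|p_f-p_{f'}\|_1=\|f-f'\|_1$. The set $\M$ of noisy models is convex, closed and bounded in $L^2$, so it is compact and metrizable for the weak topology. We write $\overline\F$ for the weak closure of $\F$; its elements are the Young measures generated by $\F$.

Let $L_0(p)$ be the minimal contrast of $Y$ under $p$. It is weakly continuous on $\M$, because the functions $t\mapsto\int p(x,t)dx$ are monotone and bounded, so that their weak convergence implies their convergence in $L^1$.

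\section{Relation between confidence intervals and the dual form of the CTE}\label{sec:cte}
Formula \eqref{eq:MN} reads $L(f)=\E[\zeta_f(X)Y]$ with $\zeta_f=\one_{A_f}-(1-\alpha)$. By the dual representation of the CTE \cite{FS}, any other weight with values in $[\alpha-1,\alpha]$ and zero mean given $U$ yields a lower bound. We let the weight depend on a threshold as well.

A \emph{certificate} is a pair $c=(g,\zeta)$ of Borel functions, with $g(u)\in[0,1]$ and $\zeta(u,v,t)\in[\alpha-1,\alpha]$, such that $\int\zeta(u,v,t)\,dv=0$ for a.e.\ $(u,t)$. Its \emph{gap} at $p\in\M$ is
\[
\Gamma(c,p)=\E_p\,\psi(Y-g(U))-\E_p\int_0^Y\zeta(X,t)\,dt .
\]
Define also
\begin{align*}
L^+(p)&=\iint\Big(\min_{\theta\in\{0,1\}}\int\psi(p(u,v,t)-\theta)\,dv\Big)du\,dt,\\
L^-(p)&=\iint\Big(\min_{\theta\in[0,1]}\int\psi(p(u,v,t)-\theta)\,dv\Big)du\,dt,
\end{align*}
and $\Delta(p)=L^+(p)-L^-(p)\ge0$.

\begin{proposition}[Duality]\label{pr:dual}
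For every $p\in\M$,
\[
L^+(p)=\min_g\E_p\psi(Y-g(U)),\qquad L^-(p)=\max_\zeta\E_p\int_0^Y\zeta(X,t)\,dt,
\]
so that $\Delta(p)=\min_c\Gamma(c,p)$. For a model, $L^+(f)=L^-(f)=L(f)$. The map $\Gamma(c,\cdot)$ is affine and weakly continuous. Both $\Gamma(c,\cdot)$ and $\Delta$ are $1$-Lipschitz for $\|\cdot\|_1$.
\end{proposition}

\begin{proof}
For $\theta\in\{0,1\}$, the function $\psi(\cdot-\theta)$ is affine on $[0,1]$. Thus \eqref{eq:layer} gives
\[
\E_p\psi(Y-g(U))=\iiint\psi\big(p(u,v,t)-\one_{g(u)>t}\big)\,dv\,du\,dt\ge L^+(p).
\]
The minimum defining $L^+$ is attained at $\theta=1$ if $\int p\,dv>1-\alpha$, and at $\theta=0$ otherwise. So equality holds when $g$ is the conditional $\alpha$-quantile.

Next, $\E_p\int_0^Y\zeta\,dt=\iiint\zeta p$. For a.e.\ $(u,t)$ and every $\theta$,
\[
\int\zeta p\,dv=\int\zeta\,(p-\theta)\,dv\le\int\psi(p-\theta)\,dv .
\]
Let $\theta$ be the $\alpha$-quantile of $p(u,V,t)$. Take $\zeta=\alpha$ where $p>\theta$ and $\zeta=\alpha-1$ where $p<\theta$. Since $|\{v:p<\theta\}|\le\alpha\le|\{v:p\le\theta\}|$, some constant value in $[\alpha-1,\alpha]$ on $\{v:p=\theta\}$ gives $\int\zeta\,dv=0$. This weight achieves equality.

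If $p$ takes only the values $0$ and $1$, then $\int\psi(p-\theta)dv$ is affine in $\theta\in[0,1]$, so $L^-=L^+$. Finally, $\Gamma(c,p)$ is a constant plus $\iiint(\alpha-\one_{g(u)>t}-\zeta)p$, and the coefficient of $p$ lies in $[-1,1]$.
\end{proof}

The quantity $L^-$ has a concrete meaning. Put $F(x,\xi)=\int_0^1\one_{p(x,t)>\xi}\,dt$. Then $F(x,\xi)>t$ if and only if $p(x,t)>\xi$. For $\xi$ uniform on $[0,1]$, the variable $F(x,\xi)$ therefore has survival function $p(x,\cdot)$. Applying \eqref{eq:min} to $p(u,V,t)$ and to $F(u,V,\xi)$ gives
\begin{equation}\label{eq:lovasz}
L^-(p)=\iiint\phi\big(|\{v:p(u,v,t)>\xi\}|\big)\,d\xi\,du\,dt=\int_0^1L(F(\cdot,\xi))\,d\xi .
\end{equation}
This is a Lov\'asz extension \cite{Lovasz}. Thus $L^-$ is the value of $L$ when the noise $\xi$ is counted as a part of $U$, while $L^+$ is its value when $\xi$ is counted as a part of $V$. No valid interval can decide between the two.

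\begin{proposition}\label{pr:noise}
Let $H\le\infty$, let $I$ be valid, and let $p\in\M$ satisfy $L_0(p)>0$. Then $\PP_p(\sigma\in I)\ge1-\delta$ for every $\sigma$ between $1-L^+(p)/L_0(p)$ and $1-L^-(p)/L_0(p)$.
\end{proposition}

\begin{proof}
Fix $\tau\in[0,1]$, an integer $m$, and independent uniform variables $\xi_l,\xi'_l$, $0\le l<m$. Consider the random model
\[
f_m(x)=\begin{cases}F(x,\xi_{\lfloor mu_1\rfloor})&\text{if }u_1\le\tau,\\ F(x,\xi'_{\lfloor mv_1\rfloor})&\text{if }u_1>\tau.\end{cases}
\]
The $n$ runs use distinct variables $\xi_l,\xi_l'$ outside an event of probability at most $n^2/m$ which depends only on the inputs. So the law of the data, averaged over $f_m$, is within $n^2/m$ in total variation of their law under $p$.

Let $\ell(u,\xi)$ be the minimal contrast of $F(u,V,\xi)$ for fixed $\xi$, and $\ell^+(u)$ that of $Y$ given $U=u$ under $p$. Each of the following is a sum of at most $2m$ independent terms in $[0,1/m]$, and so has variance at most $2/m$:
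\begin{itemize}
\item the contribution of $\{u_1\le\tau\}$ to $L(f_m)$, with mean $\int_{u_1\le\tau}\int\ell(u,\xi)\,d\xi\,du$;
\item $\int\one_{f_m(u,v)>t}\,dv$ for $u_1>\tau$, with mean $\int p(u,v,t)\,dv$;
\item $\int\one_{f_m(x)>t}\,dx$, with mean $\int p(x,t)\,dx$.
\end{itemize}
The minimal contrast is Lipschitz. Hence, in probability as $m\to\infty$, we have $L_0(f_m)\to L_0(p)$ and
\[
L(f_m)\to\int_{u_1\le\tau}\int\ell(u,\xi)\,d\xi\,du+\int_{u_1>\tau}\ell^+(u)\,du .
\]
This limit is continuous in $\tau$. It equals $L^+(p)$ at $\tau=0$ and, by \eqref{eq:lovasz}, $L^-(p)$ at $\tau=1$. Choose $\tau$ so that $S(f_m)\to\sigma$. Validity then gives $\PP_p(\operatorname{dist}(\sigma,I)\le\varepsilon)\ge1-\delta$ for every $\varepsilon>0$. Since $I$ is closed, the result follows.
\end{proof}

We shall pass from coverage to length by Pratt's identity $\E|I|=\int\PP(\sigma\in I)\,d\sigma$ \cite{Pratt}.

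\section{Optimal length on an arbitrary class}\label{sec:length}
\subsection{Certification procedure}
Let $c=(g,\zeta)$ be a fixed certificate, and put $e_n=\sqrt{\ln(4/\delta)/(2n)}+2^{-H}$. The procedure has two steps.
\begin{enumerate}
\item Compute $\widehat L_0=\min_\theta\frac1n\sum_j\psi([Y_j]-\theta)$ and
\begin{equation}\label{eq:bounds}
\widehat L^+=\frac1n\sum_{j=1}^n\psi([Y_j]-g(U^j))+e_n,\qquad
\widehat L^-=\frac1n\sum_{j=1}^n\int_0^{[Y_j]}\zeta(X^j,t)\,dt-e_n .
\end{equation}
\item Return
\begin{equation}\label{eq:I}
I=\{\sigma\in[0,1]:\ \widehat L^--e_n\le(1-\sigma)\widehat L_0\le\widehat L^++e_n\}.
\end{equation}
\end{enumerate}

\begin{proposition}\label{pr:procedure}
For $H\le\infty$, this interval is valid, and $L_0(f)\,\E_f|I|\le\Gamma(c,f)+7e_n$ for every model $f$.
\end{proposition}

\begin{proof}
Rounding changes each statistic by at most $2^{-H}$, and the summands in \eqref{eq:bounds} range over intervals of length at most $1$. By Proposition \ref{pr:dual} and Hoeffding's inequality, each of the inequalities $\widehat L^-\le L(f)$ and $L(f)\le\widehat L^+$ fails with probability at most $\delta/4$. The empirical distribution function deviates uniformly by more than $z$ with probability at most $2e^{-2nz^2}$ \cite{Massart}. So $|\widehat L_0-L_0(f)|\le e_n$ fails with probability at most $\delta/2$. These three inequalities imply $S(f)\in I$.

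Since $|I|\le1$, we have $L_0(f)|I|\le\widehat L_0|I|+|\widehat L_0-L_0(f)|$. The last term has mean at most $1/(2\sqrt n)+2^{-H}\le e_n$. Therefore
\begin{equation}\label{eq:length}
L_0(f)\,\E_f|I|\le\E_f(\widehat L^+-\widehat L^-)_++3e_n .
\end{equation}
Finally, $\widehat L^+-\widehat L^-$ has mean at most $\Gamma(c,f)+2e_n+2\cdot2^{-H}$ and standard deviation at most $n^{-1/2}$. Its positive part thus has mean at most $\Gamma(c,f)+4e_n$.
\end{proof}

\begin{remark}
Take a sequence of models $f_l$, $l\ge1$, dense in $L^1$, and certificates $c_l$ with $\Gamma(c_l,f_l)=0$. Intersect the corresponding intervals, built with $\delta2^{-l}$ in place of $\delta$. The result is valid. Since $\Gamma(c_l,f)\le\|f-f_l\|_1$, its expected length tends to zero at every nonconstant model as $n,H\to\infty$. The issue is therefore the number of runs needed.
\end{remark}

\subsection{Completeness of the procedure}
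A \emph{learner} $\hat c$ is a certificate computed from $N$ runs. The best gap that can be learned on $\F$ is
\[
G_{N,H}(\F)=\inf_{\hat c}\ \sup_{f\in\F}\E_f\Gamma(\hat c,f).
\]

\begin{theorem}[Completeness]\label{th:complete}
For every class $\F$ and all integers $n,H,r\ge1$,
\begin{align}
W_{2n,H}(\F)&\le\big(G_{n,H}(\F)+7e_n\big)/\kappa(\F),\label{eq:direct}\\
G_{N,H}(\F)&\le\tfrac43\,W_{n,H}(\F)+4^{-r}\qquad\text{for }N=32\,r\,n^2H.\label{eq:converse}
\end{align}
\end{theorem}

\begin{proof}
For \eqref{eq:direct}, learn a certificate on $n$ runs and apply Proposition \ref{pr:procedure} to the other $n$. This also works for $H=\infty$.

For \eqref{eq:converse}, let $I$ be valid and put $w=\sup_\F\E_f|I|$. Draw $f$ from a finitely supported prior $\pi$ on $\F$, and let $D_m$ denote the first $m$ runs. Let $\pi_m$ be the posterior given $D_m$, and $p_m=\int p_f\,d\pi_m(f)\in\M$. By concavity, $L_0(p_m)>0$. Since $\Gamma(c,\cdot)$ is affine, Proposition \ref{pr:dual} shows that the Bayes risk of learning is
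\[
R_m(\pi):=\min_{\hat c}\E\,\Gamma(\hat c,f)=\E\,\Delta(p_m).
\]
It is nonincreasing in $m$. Put $R_m=\sup_\pi R_m(\pi)\le1$.

\emph{Step 1: after some time, new runs look like noise.} This is the entropy argument known as pinning or correlation rounding \cite{Montanari,RT}. Let $P_m$ be the conditional law of runs $m+1,\dots,m+n$ given $D_m$. The product $P'_m$ of its $n$ marginals is the law of $n$ runs of the noisy model $p_m$.

Let $\eta_m$ be the conditional entropy, in nats, of $[Y_{m+1}]$ given $(D_m,X^{m+1})$. Then $0\le\eta_m\le H$, and $\eta_m$ is nonincreasing by exchangeability. Future inputs are independent of $f$ and of the past, so the chain rule gives
\[
\E\,\mathrm{KL}(P_m\|P'_m)=n\eta_m-\sum_{j=0}^{n-1}\eta_{m+j}\le n(\eta_m-\eta_{m+n}).
\]
Over the $32nH$ values $m=0,n,\dots,(32nH-1)n$, the right-hand sides add up to at most $nH$. Fix one of these values for which the left-hand side is at most $1/32$. Let $T$ be the total variation distance between $P_m$ and $P_m'$. Pinsker's inequality gives $\E T^2\le1/64$, so $\PP(T>1/4)\le1/4$.

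\emph{Step 2: the Bayes risk is small.} Apply $I$ to runs $m+1,\dots,m+n$. Proposition \ref{pr:noise} provides an interval of values $\sigma$, of length $\Delta(p_m)/L_0(p_m)\ge4\Delta(p_m)$, such that $P'_m(\sigma\in I)\ge1/2$. If $T\le1/4$, these values satisfy $P_m(\sigma\in I)\ge1/4$, and so $\E(|I|\,|\,D_m)\ge\Delta(p_m)$. Hence
\[
\E[\Delta(p_m)\one_{T\le1/4}]\le w .
\]
The posterior $\pi_m$ is again a finitely supported prior on $\F$. For every $M$, we thus have $R_M(\pi_m)\le\min(\Delta(p_m),R_M)$, and
\[
R_{32n^2H+M}(\pi)\le R_{m+M}(\pi)=\E\,R_M(\pi_m)\le w+R_M/4 .
\]
Take the supremum over $\pi$ and iterate $r$ times. This gives $R_N\le\frac43w+4^{-r}$.

\emph{Step 3: $G_{N,H}(\F)=R_N$.} We use the minimax theorem \cite{Fan}: a minimum over a compact convex set and a supremum over a convex set commute, for a function that is convex and lower semicontinuous in the first variable and affine in the second.

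Let $\mu$ be the product of Lebesgue measure for the $N$ inputs and counting measure for the $N$ rounded outputs. It is finite, and under each $f$ the data have a $\mu$-density bounded by $1$. Certificates form a closed bounded convex subset of a product of two $L^2$ spaces. Learners are the elements of $L^2(\mu)$ with values in this subset, so they form a weakly compact convex set. For each $\pi$, the risk $\E\Gamma(\hat c,f)$ is convex and norm continuous in $\hat c$, hence weakly lower semicontinuous. It is affine in $\pi$. The minimax theorem applies, and \eqref{eq:converse} follows on taking the infimum over $I$.
\end{proof}

\subsection{The limiting length}

\begin{theorem}\label{th:limit}
For every class $\F$,
\begin{equation}\label{eq:limit}
W_\infty(\F)=(1-\delta)\max_{p\in\overline\F}\frac{L^+(p)-L^-(p)}{L_0(p)} .
\end{equation}
Moreover, $W_\infty(\F)=0$ if and only if, for every $\varepsilon>0$, there are finitely many certificates $c_l$ with $\min_l\Gamma(c_l,f)\le\varepsilon$ for all $f\in\F$.
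\end{theorem}

\begin{proof}
On the compact set $\overline\F$, the function $L_0$ is continuous and at least $\kappa(\F)$, and $\Delta$ is upper semicontinuous. So $\Delta/L_0$ has a maximum $D$.

Let $0<\varepsilon<\delta$. The open sets $\{p:\Gamma(c,p)<(D+\varepsilon)L_0(p)\}$ cover $\overline\F$, hence so do those given by finitely many certificates $c_1,\dots,c_r$. Intersect their intervals \eqref{eq:I}, built with $\varepsilon/r$ in place of $\delta$. Replace the result by the empty set with probability $\delta-\varepsilon$. This interval is valid. By Proposition \ref{pr:procedure}, its expected length on $\F$ is at most $(1-\delta+\varepsilon)(D+\varepsilon+o(1))$ as $n,H\to\infty$. Thus $W_\infty(\F)\le(1-\delta)D$.

Conversely, fix $n$, $H$ and a valid $I$. Let $f_j\in\F$ converge weakly to a maximizer $p$, and let $H'\ge H$. Along a subsequence, each of the finitely many functions $\one_{[f_j]_{H'}=y}$ has a weak limit $Q(y|\cdot)$ in $L^2$. The kernel $Q$ defines a noisy model $p'$ with $\|p-p'\|_1\le2^{-H'}$. Testing against product functions shows that the bounded sample densities $\prod_{l\le n}\one_{[f_j(x_l)]_{H'}=y_l}$ converge weakly to $\prod_{l\le n}Q(y_l|x_l)$. The models $f_j$ and $[f_j]_{H'}$ produce the same $H$-bit data. Hence, for large $H'$, Proposition \ref{pr:noise} gives
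\[
\lim_j\E_{f_j}|I|=\E_{p'}|I|\ge(1-\delta)\Delta(p')/L_0(p').
\]
Letting $H'\to\infty$ proves \eqref{eq:limit}.

If $D=0$, the certificates $c_1,\dots,c_r$ above are as required. Conversely, the inequality $\min_l\Gamma(c_l,\cdot)\le\varepsilon$ extends from $\F$ to $\overline\F$ by continuity, and there it implies $\Delta\le\varepsilon$.
\end{proof}

\begin{corollary}[All levels]\label{co:all}
A class $\F$ satisfies $W_\infty(\F)=0$ at every level $\alpha$ if and only if it is totally bounded in $L^1$.
\end{corollary}

\begin{proof}
First, $\F$ is totally bounded if and only if every element of $\overline\F$ is a model. Indeed, if $\F$ is totally bounded, every sequence in $\F$ has a subsequence converging in $L^1$ to a model. Conversely, weak convergence to a model is strong, because $\|p-p_f\|_1=\iint(p-p_f)(1-2p_f)$.

Since $\Delta$ vanishes on models, it remains to show that $p$ is a model when $\Delta(p)=0$ at all levels. For a.e.\ $(u,t)$, the two minima defining $L^\pm$ then agree at all rational $\alpha$, and so at all $\alpha$ by continuity. Fix such a point with $0<\int p\,dv<1$, and take $\alpha=1-\int p\,dv$. The convex function $\theta\mapsto\int\psi(p-\theta)dv$ has the same value at $0$ and $1$, and this value is its minimum. It is therefore constant on $[0,1]$. Its right derivative is $|\{v:p\le\theta\}|-\alpha$, so $p\in\{0,1\}$ for a.e.\ $v$. The same conclusion is immediate when $\int p\,dv\in\{0,1\}$.
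\end{proof}

Total boundedness is also the classical criterion for learning a whole function under a known input law \cite{BI}. At a single level, what has to be learned is the pair $(q_f,A_f)$ of formula \eqref{eq:MN}. To state this, assume that for some $B\ge1$, all $f\in\F$, a.e.\ $u$ and all $t\in[0,1]$,
\begin{equation}\label{eq:R}
B^{-1}|t-q_f(u)|\le|\PP(Y\le t\,|\,U=u)-\alpha|\le B|t-q_f(u)| .
\end{equation}
This holds if the conditional densities are uniformly bounded above, and uniformly bounded below within a fixed distance of the quantile.

\begin{corollary}[One level]\label{co:one}
Assume \eqref{eq:R}. If $W_{n,H}(\F)\le w<1$, then $32n^2H\lceil\log_4(1/w)\rceil$ runs suffice to compute $\hat q$ and $\hat A$ with
\[
\sup_{f\in\F}\E_f\big(\|\hat q-q_f\|_1+|\hat A\,\triangle\,A_f|\big)\le C_B\sqrt w,
\]
where $C_B$ depends only on $B$. Moreover, $W_\infty(\F)=0$ if and only if $\{q_f:f\in\F\}$ and $\{\one_{A_f}:f\in\F\}$ are totally bounded in $L^1$.
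\end{corollary}

\begin{proof}
By \eqref{eq:R}, $\PP(A_f|U)=1-\alpha$, so $(q_f,\zeta_f)$ is a certificate with zero gap at $f$. Let $(g,\zeta)$ be a certificate with gap $\Gamma$ at $f$. Each of its two bounds is within $\Gamma$ of $L(f)$. For the upper bound,
\[
\Gamma\ge\int\!\!\int_{q_f(u)}^{g(u)}\big(\PP(Y\le t\,|\,U=u)-\alpha\big)\,dt\,du\ge\frac{\|g-q_f\|_2^2}{2B},
\]
so $\|g-q_f\|_1\le\sqrt{2B\Gamma}$. For the lower bound, put $d(u,t)=\int(\zeta_f-\zeta)\one_{f>t}\,dv$. Since $\int\zeta_f\one_{f>t}\,dv=\phi(\PP(Y>t|U=u))$, the proof of Proposition \ref{pr:dual} shows that $d\ge0$ and $\iint d\le\Gamma$. The function $\zeta_f-\zeta$ has zero mean in $v$, lies in $[0,1]$ on $A_f$, and lies in $[-1,0]$ elsewhere. Hence
\[
\int|\zeta_f-\zeta|\,dv=2\int(\zeta_f-\zeta)\one_{A_f}\,dv\le2d(u,t)+2B|t-q_f(u)| .
\]
For $\tau\in\,]0,1]$, let $\bar\zeta(u,v)$ be the average of $\zeta(u,v,t)$ over $t\in(1-\tau)g(u)+[0,\tau]$. This interval contains $g(u)$. The set $A=\{\bar\zeta>\alpha-1/2\}$ depends only on the certificate and on $\tau$, and
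\[
|A\,\triangle\,A_f|\le2\|\bar\zeta-\zeta_f\|_1\le4\Gamma/\tau+4B\tau+4B\sqrt{2B\Gamma}.
\]
Theorem \ref{th:complete} provides a learner with expected gap at most $3w$. Taking $\tau=\sqrt w$ and using Jensen's inequality proves the first claim.

If $W_\infty(\F)=0$, apply the same bounds with $\tau=\sqrt\varepsilon$ to the certificates of Theorem \ref{th:limit}. This gives finite $C_B\sqrt\varepsilon$-nets of both families. The converse also follows from Theorem \ref{th:limit}, because the gap of $(q_{f'},\zeta_{f'})$ at $f$ is at most $\|q_f-q_{f'}\|_1+|A_f\,\triangle\,A_{f'}|$.
\end{proof}

\begin{example}
Take $k=2$, $\alpha=1/2$ and $\F=\{f_m:m\ge1\}$, where $f_m(u,v)=(v+\{mv\})/2$ and $\{\cdot\}$ is the fractional part. All these models have index $0$. The only other point of $\overline\F$ is the noisy model $Y=(V+\xi)/2$, for which $L^+=L_0=1/12$ and $L^-=1/16$. Hence $W_\infty(\F)=(1-\delta)/4$.

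With $H=\infty$, a single run reveals $m$ almost surely, and \eqref{eq:direct} gives $W_{n,\infty}(\F)\to0$. Finite precision is thus needed in Theorem \ref{th:limit}: an exact real number can encode the whole model.
\end{example}

\subsection{Other contrast functions}
In this subsection only, let $\Theta$ be a compact metric space, and let $\psi:[0,1]\times\Theta\to[0,1]$ be continuous and $1$-Lipschitz in $y$, with $\min_\theta\psi(y,\theta)=0$ for all $y$. Define $L$, $L_0$, $S$ and $W$ as before, using $\psi(Y,\theta)$. Put
\[
L^+(p)=\min_g\E_p\psi(Y,g(U)),\qquad L^-(p)=\inf_F\int_0^1L(F(\cdot,\xi))\,d\xi .
\]
The infimum is over all \emph{representations} of $p$, that is, all Borel $F$ such that $F(x,\xi)$ has survival function $p(x,\cdot)$ for uniform $\xi$. A certificate is now a pair of affine maps
\[
\Phi^\pm(p)=a^\pm+\E_p\int_0^Y\zeta^\pm(X,t)\,dt,\qquad|a^\pm|\le1,\quad|\zeta^\pm|\le1,
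\]
with $\Phi^-\le L^-$ and $\Phi^+\ge L^+$ on $\M$. Its gap is $\Phi^+-\Phi^-$.

\begin{theorem}\label{th:general}
With these definitions, Theorem \ref{th:limit} holds as stated. Theorem \ref{th:complete} holds with $14$ in place of $7$ and $16/3$ in place of $4/3$. For the Sobol index, given by $\psi(y,\theta)=(y-\theta)^2/2$ and $\Theta=[0,1]$, a class satisfies $W_\infty(\F)=0$ if and only if it is totally bounded in $L^1$.
\end{theorem}

\begin{proof}
The minimal contrast is still concave and $1$-Lipschitz in the survival function, and it is at most $1$. Clearly $L^-\le L^+$, and both equal $L$ on models. We check that the smallest gap at $p$ is $L^+(p)-L^-(p)$.

If $g$ is optimal at $p$, then $p'\mapsto\E_{p'}\psi(Y,g(U))$ is an admissible $\Phi^+$, with $\zeta^+(x,t)=\partial_y\psi(t,g(u))$, and it equals $L^+$ at $p$. The function $L^-$ is convex, since representations can be mixed. It is also $1$-Lipschitz. Indeed, given a representation $F$ of $p$, apply at each $x$ the monotone coupling of $p(x,\cdot)$ and $p'(x,\cdot)$, using one more uniform variable to split atoms. This gives a representation $F'$ of $p'$ with $\E\|F-F'\|_1=\|p-p'\|_1$. Consequently $z\mapsto\inf_{p'\in\M}(L^-(p')+\|z-p'\|_1)$ is a convex $1$-Lipschitz extension of $L^-$ to $L^1$. By the Hahn--Banach theorem it has a subgradient $\zeta^-$ at $p$, with $|\zeta^-|\le1$. The tangent map is an admissible $\Phi^-$, because its constant term satisfies $-1\le a^-\le L^-(0)=0$. It equals $L^-$ at $p$.

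The proof of Proposition \ref{pr:noise} applies to any representation $F$. It gives the coverage of all interior values $\sigma$, which is enough for Pratt's identity. Proposition \ref{pr:procedure} applies to the empirical versions of $\Phi^\pm$ with $e_n$ doubled, as the summands now range over intervals of length $2$. Certificates still form a closed bounded convex subset of a Hilbert space, gaps are affine and weakly continuous in $p$, and $\Delta=L^+-L^-$ is Lipschitz. These are the only properties used in the proofs of Theorems \ref{th:complete} and \ref{th:limit}, apart from the bound $L_0\le1/4$ in Step 2. Replacing it by $L_0\le1$ costs a factor $4$.

For the Sobol contrast, take the monotone representation $F$ of Section \ref{sec:cte}. Then $\Delta(p)\ge\frac12\int\var_\xi\big(\int F(u,v,\xi)dv\big)du$. Since $F$ is monotone in $\xi$, this vanishes only if $p$ is a model. We conclude as in Corollary \ref{co:all}.
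\end{proof}

\section{Optimal length on H\"older models}\label{sec:holder}
We return to the quantile contrast and take $U=X_1$. Fix $s\in\,]0,1]$, $\Lambda\ge1$, $B\ge20$, and $\kappa>0$ small enough in terms of $\alpha$. Let $\HH_0$ be the class of models with $L_0(f)\ge\kappa$ and $|f(x)-f(x')|\le\Lambda\|x-x'\|_\infty^s$. Let $\HH_1\subset\HH_0$ consist of those for which $Y$ has, given $U$, a density bounded by $B$. Put
\[
\beta_\nu=\frac{2s(1+\nu)}{k+s\nu},\qquad\nu\in\{0,1\}.
\]
Constants $C$ may depend on $k,s,\Lambda,B,\kappa,\alpha,\delta$.

\begin{theorem}\label{th:holder}
Assume $s>1/2$ or $k\ge4$. For $\nu\in\{0,1\}$, $n\ge2$ and $\log_2n\le H\le\infty$,
\[
C^{-1}n^{-\beta_\nu}\le W_{n,H}(\HH_\nu)\le C\big(n^{-\beta_\nu}+n^{-1/2}\big).
\]
Moreover, $G_{N,H}(\HH_0)\ge C^{-1}N^{-s/k}$ for all $N\ge1$ and $H\le\infty$.
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
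\begin{tabular}{|l|c|c|c|}
\hline
Class&$\beta_\nu$&Length $O(n^{-1/2})$ iff&Case $s=1$\\ \hline
$\HH_0$&$2s/k$&$k\le4s$&$k\le4$\\ \hline
$\HH_1$&$4s/(k+s)$&$k\le7s$&$k\le7$\\ \hline
\end{tabular}
\medskip
\caption{Critical numbers of inputs, under the assumptions of Theorem \ref{th:holder}.}
\end{table}

\begin{proof}[Proof of the upper bound]
It suffices to use two independent $n$-samples $(X^j,[Y_j])$ and $(X^{*l},[Y^*_l])$. Put
\[
J=\Big\lfloor\frac{2\log_2n}{k+s\nu}\Big\rfloor,\qquad h=2^{-J},\qquad\omega_m=(\Lambda+1)2^{-ms},\qquad b=2\omega_J .
\]
Then $2^{-H}\le1/n\le h$. An $m$-cube is a dyadic cube of side $2^{-m}$. Let $\mathcal T$ be the event that $|[Y_j]-[Y_l^*]|\le\omega_m$ whenever $X^j$ and $X^{*l}$ lie in the same $m$-cube and $0\le m\le J$. This event always holds when $f\in\HH_0$.

\emph{Step 1: a model that passes the test is nearly H\"older.} Let $f$ be any model with $\PP_f(\mathcal T)>\delta$. Fix $m\le J$ and put $K=2^{km}$. Let $\mu_m$ be equal, on each $m$-cube, to a median of $[f]$ on that cube, and let $\rho_m$ be the measure of $\{|[f]-\mu_m|>\omega_m\}$. Suppose $\rho_m>0$. By symmetry, we may assume that $\{[f]>\mu_m+\omega_m\}$ has measure at least $\rho_m/2$.

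Count the pairs $(j,l)$ such that $X^j$ is in this set, $X^{*l}$ is in the same $m$-cube, and $[Y^*_l]\le\mu_m(X^{*l})$. A given pair is counted with probability $\vartheta\ge\rho_m/(4K)$. Two pairs with the same $j$ or the same $l$ are both counted with probability at most $\vartheta/K$. The count therefore has mean $n^2\vartheta$ and variance at most $n^2\vartheta+2n^3\vartheta/K$. It vanishes on $\mathcal T$, so Chebyshev's inequality gives
\[
\rho_m\le\frac4\delta\Big(\frac{2^{km}}{n^2}+\frac2n\Big).
\]

Define nested closed intervals $E_m(x)$, constant on $m$-cubes, as follows. Start from $E_{-1}=[0,1]$, write $\Pi_m$ for the projection onto $E_m$, and put
\[
E_m=\{y\in E_{m-1}:|y-\Pi_{m-1}\mu_m|\le\omega_m\}.
\]
Where $|[f]-\mu_m|\le\omega_m$, we have $\Pi_{m-1}[f]\in E_m$, and so $\Pi_m[f]=\Pi_{m-1}[f]$. Elsewhere, these two projections differ by at most $|E_{m-1}|\le2\omega_{m-1}$. Thus the model $f^\circ=\Pi_J[f]$ oscillates by at most $2\omega_m$ on each $m$-cube with $m\le J$, and
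\[
\|[f]-f^\circ\|_1\le d_n:=\frac8\delta\sum_{m=0}^J\omega_{m-1}\Big(\frac{2^{km}}{n^2}+\frac2n\Big)\le C\big(h^{s(1+\nu)}+n^{-1}\big).
\]
The last inequality uses $k>s$ and $n^{-2}\le h^{k+s\nu}$.

\emph{Step 2: a modified contrast bounds $L$ from below.} Let $\G$ be the set of functions $g:[0,1[\,\to[0,1]$ that are constant on dyadic intervals of length $h$ and oscillate by at most $2\omega_m$ on those of length $2^{-m}$, $m\le J$. Put $\chi(z)=(2b-|z|)_+$.

If $u$ and $u'$ lie in one dyadic interval of length $2^{-m}$, then $|f^\circ(u,v)-f^\circ(u',v)|\le2\omega_m$ for all $v$. The quantile $q=q_{f^\circ}$ obeys the same bound. Replacing $q$, on each dyadic interval of length $h$, by its value at the left end gives $g^\circ\in\G$ with $|g^\circ-q|\le b$.

Choose $\zeta(x)\in[\alpha-1,\alpha]$ with zero mean in $v$, equal to $\alpha$ where $f^\circ>q$ and to $\alpha-1$ where $f^\circ<q$. With $Z=f^\circ(X)-g^\circ(U)$, we have $L(f^\circ)=\E[\zeta(X)Z]$. If $|Z|>b$, then $\psi(Z)=\zeta Z$. Otherwise $\psi(Z)-\zeta Z\le|Z|\le\chi(Z)$. Hence $\E(\psi-\chi)(Z)\le L(f^\circ)$. Since $\psi-\chi$ is $2$-Lipschitz,
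\begin{equation}\label{eq:notch}
\E(\psi-\chi)([Y]-g^\circ(U))\le L(f)+3d_n+2^{-H}.
\end{equation}

\emph{Step 3: the interval.} Let $\hat g$ minimize $\sum_l\psi([Y_l^*]-g(U^{*l}))$ over $\G$. Define $\widehat L^+$ by \eqref{eq:bounds} with $g=\hat g$, and put
\[
\widehat L^-=\min_{g\in\G}\frac1n\sum_{j=1}^n(\psi-\chi)([Y_j]-g(U^j))-3d_n-2e_n .
\]
Return the interval \eqref{eq:I} on $\mathcal T$, and $[0,1]$ otherwise. If $\PP_f(\mathcal T)\le\delta$, the coverage is at least $1-\delta$. If not, \eqref{eq:notch} holds. The range of $\psi-\chi$ on $[-1,1]$ has length at most $2$, so Hoeffding's inequality at $g^\circ$ gives $\PP_f(\widehat L^->L(f))\le\delta/4$. Coverage then follows as in Proposition \ref{pr:procedure}. The interval is therefore valid.

\emph{Step 4: its length.} Let $f\in\HH_\nu$. Since $\chi([Y]-g)\le2b\,\one_{|Y-g|\le3b}$, we have $\E\chi([Y]-g(U))\le Cb^{1+\nu}$ for all $g$. Let $Z_n$ be the largest deviation from its expectation of an empirical mean of $\psi([Y]-g(U))$ or $\chi([Y]-g(U))$, over $g\in\G$ and over the two samples. Comparing both $\widehat L^\pm$ with $\min_\G\E\psi([Y]-g(U))$ gives
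\[
\widehat L^+-\widehat L^-\le5Z_n+Cb^{1+\nu}+3d_n+3e_n .
\]
Let $\epsilon_j$ be independent random signs. The functions $\psi$ and $\chi$ are $1$-Lipschitz, so symmetrization and contraction \cite{LT} yield
\[
\E Z_n\le Cn^{-1/2}+C\,\E\sup_{g\in\G}\Big|\frac1n\sum_j\epsilon_jg(U^j)\Big| .
\]
Write $g=\sum_{m=0}^J(g_m-g_{m-1})$, where $g_m$ averages $g$ on dyadic intervals of length $2^{-m}$ and $g_{-1}=0$. The $m$-th term is constant on each of these $2^m$ intervals and is bounded by $2\omega_{m-1}$. Its contribution to the expected supremum is thus at most $2\omega_{m-1}\sqrt{2^m/n}$. Hence
\[
\E Z_n\le Cn^{-1/2}\sum_{m=0}^J2^{m(1/2-s)} .
\]
For $s>1/2$, this is $O(n^{-1/2})$. For $s\le1/2$, it is at most $C(J+1)(nh^{1+2s\nu})^{-1/2}h^{s(1+\nu)}$, which is $O(h^{s(1+\nu)})$ because $k\ge4>2+3s\nu$. Since $h^{s(1+\nu)}\le Cn^{-\beta_\nu}$, the bound follows from \eqref{eq:length}.
\end{proof}

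\begin{proof}[Proof of the lower bounds]
By monotonicity, we may take $H=\infty$ and $n,N$ large. Let $1/h$ be a large integer and put $a=h^s/16$. Define a half-width $z$ and a base model $f_0$ by
\begin{align*}
z&=a,&f_0(x)&=\tfrac12+\tfrac14(x_2-\alpha)&&\text{if }\nu=1,\\
z&=\tfrac12\min(\alpha,1-\alpha),&f_0(x)&=\tfrac12+\tfrac14\operatorname{sign}(x_2-\alpha)(|x_2-\alpha|-z)_+&&\text{if }\nu=0.
\end{align*}
Take the grid of mesh $h$, shifted in the second coordinate so that $\alpha$ is the midpoint of a cell. Call a cube of the grid \emph{active} if it meets $\{|x_2-\alpha|\le z\}$. The active cubes have total volume at most $34a^\nu$. Let $\varphi$ be $2/h$ times the distance to the boundary on each active cube, and zero elsewhere. Given a sign $\epsilon(x)$ that is constant on each cube, put $f_\epsilon=f_0+a\epsilon\varphi$.

\emph{Step 1: $f_\epsilon\in\HH_\nu$.} The function $\epsilon\varphi$ is bounded by $1$ and is $2/h$-Lipschitz, so $f_\epsilon$ has H\"older constant at most $1/4+1/8$. Its values lie in $[0,1]$, and $L_0(f_\epsilon)\ge L_0(f_0)-a\ge\kappa$.

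For $\nu=1$, fix all coordinates except $x_2$. Then $f_\epsilon$ is piecewise affine with slopes $1/4$ and $1/4\pm2a/h$. If $s=1$, all slopes are at least $1/8$, and the density of $Y$ is at most $8$. If $s<1$, then $a\ge h$ for small $h$. On the pieces of slope $1/4$, the difference $f_\epsilon-f_0$ takes at most three values, so these pieces contribute at most $12$ to the density. There are at most $8a/h$ other pieces, with slopes at least $a/h$ in absolute value, and they contribute at most $8$. The density is thus at most $20$.

\emph{Step 2: a noisy model with a large gap.} Let $p$ be the noisy model $Y=f_0(X)\pm a\varphi(X)$, with an independent fair sign. Put $z_\pm(u,t)=|\{v:f_0\pm a\varphi>t\}|$. By \eqref{eq:lovasz},
\[
\Delta(p)=\iint\Big(\phi\Big(\frac{z_++z_-}2\Big)-\frac{\phi(z_+)+\phi(z_-)}2\Big)\,du\,dt .
\]
The function $\phi(y)$ is affine up to the term $-|y-(1-\alpha)|/2$. So the integrand is nonnegative, and it is at least $\gamma/2$ when
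\begin{equation}\label{eq:sep}
z_+\ge1-\alpha+\gamma\qquad\text{and}\qquad z_-\le1-\alpha-\gamma .
\end{equation}
We verify \eqref{eq:sep} when $u$ is in the central half of its cell and $|t-1/2|\le\lambda a$, for a suitable $\lambda$. In both cases below, the bound on $z_-$ is symmetric to that on $z_+$.

For $\nu=1$, take $\lambda=2^{-k-3}$. The set $\{v:f_0+a\varphi>t\}$ contains the disjoint sets $\{x_2>\alpha+4\lambda a\}$ and $\{\alpha-a\le x_2\le\alpha,\ \varphi\ge1/2\}$. On an active cube, $\varphi\ge1/2$ when all coordinates are in the central halves of their cells. Central halves fill at least a third of any interval that ends at a midpoint. So the second set has measure at least $2^{2-k}a/3\ge2^{-k}a$, and \eqref{eq:sep} holds with $\gamma=2^{-k-1}a$.

For $\nu=0$, take $\lambda=z/(2k+2)$. The same set contains $\{x_2>\alpha+z+4\lambda a\}$ and $\{|x_2-\alpha|\le z,\ \varphi>\lambda\}$. The latter has measure at least $2z-k\lambda$, so \eqref{eq:sep} holds with $\gamma=z/2$.

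In both cases, $\Delta(p)\ge\lambda a\gamma/2\ge C^{-1}a^{1+\nu}$.

\emph{Step 3: conclusion.} Draw the signs of the active cubes independently and uniformly. Let $1/h$ be the smallest integer with $34n^2a^\nu h^k\le1/4$, so that $h$ is of order $n^{-2/(k+s\nu)}$. With probability at least $3/4$, no two inputs lie in the same active cube. The law of the data is therefore within $1/4$ in total variation of their law under $p$. By Proposition \ref{pr:noise}, a valid $I$ covers with probability at least $1/4$ each point of an interval of length at least $4\Delta(p)$. Hence
\[
\max_\epsilon\E_{f_\epsilon}|I|\ge\Delta(p)\ge C^{-1}n^{-\beta_\nu}.
\]

For the bound on $G_{N,H}$, use the same prior with $\nu=0$ and a new value of $h$. The posterior mean $p_N$ differs from $p$ only on the cubes that contain an input, and only where $|t-f_0(x)|\le a$. Thus
\[
G_{N,H}(\HH_0)\ge\E\Delta(p_N)\ge\Delta(p)-2aNh^k\ge a\,(C^{-1}-2Nh^k).
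\]
Taking for $h$ a small multiple of $N^{-1/k}$ completes the proof.
\end{proof}

\begin{remark}
Take $s=1$, $k\ge4$ and $H=\lceil\log_2n\rceil$. By Theorem \ref{th:holder}, an inequality $G_{N,H}(\HH_0)\le C\,W_{n,H}(\HH_0)$ forces $N$ to be at least of order $n^2$. Theorem \ref{th:complete} provides it with $N=O(n^2\log^2n)$. The exponent $2$ in \eqref{eq:converse} is therefore optimal.
\end{remark}

\begin{remark}
Suppose that $s>1/2$ and that coverage is required only on $\HH_0$. Then we may take $f^\circ=[f]$, $d_n=0$ and $J=\lfloor\log_2n\rfloor$ in the construction, which gives length $O(n^{-1/2})$ for every $k$. In this range, the dependence of the exponent on $k$ is entirely the cost of verifying the regularity instead of assuming it.
\end{remark}

\section{Conclusion}\label{sec:con}
For bounded models observed to finite precision, the dual form of the CTE determines what an ordinary Monte Carlo sample can certify about a quantile oriented index. It gives the exact limiting length on every nondegenerate class, and the gap of a learned certificate matches the length of any valid interval after, essentially, squaring the number of runs. Several questions are left open. We have not determined the H\"older rates for $s>1$, nor the exact rates in the range where they may be faster than $n^{-1/2}$. The learner of Theorem \ref{th:complete} comes from a minimax argument and need not be efficiently computable, and the constants of Section \ref{sec:holder} are not tuned for practical use. Dependent inputs and unknown input laws are not treated.

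\end{document}
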